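# THE RANK OF CROSS-VALIDATED HUBER MATRIX REGRESSION AND A CRITICAL NUMBER OF FOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rank guarantees for nuclear norm regression require a penalty above the noise level, whereas the penalty used in practice comes from cross-validation. We determine the rank that cross-validation produces in adaptive Huber regression with standard Gaussian $p\times q$ covariates and a coefficient matrix of rank $r$. With $K$ folds, the rank is $5rK_*\{(1-K_*/K)_+^{3/2}+o_P(1)\}$, where $K_*$ is explicit and has order $\{(p+q)/r\}^{2/5}$. Below $K_*$ folds, the fitted rank is asymptotic to $r$. Leave-one-out cross-validation, like the penalty with the smallest estimation error, gives a rank of order $r^{3/5}(p+q)^{2/5}$. The law is the same for light-tailed and heavy-tailed noise, and it extends to the distributed surrogate estimator. For least squares with infinite-variance power-law noise, the critical number of folds doubles.

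*Key words and phrases:* Cross-validation, distributed estimation, Huber loss, nuclear norm, phase transition, rank selection.

## 1. Introduction

The nuclear norm penalty serves two purposes in matrix regression. It gives accurate estimates (Negahban and Wainwright, 2011), and it gives estimates of low rank. The second property has been established in several models by Bach (2008), Koltchinskii, Lounici and Tsybakov (2011) and McRae (2024). These results use a penalty that dominates the operator norm of the noise in the gradient.

Wang et al. (2025) studied the penalized adaptive Huber estimator and a distributed version of it. They showed that both have rank $O(r)$ when the penalty is a sufficiently large multiple of the noise level. They then observed that this choice is impractical and selected the penalty by five-fold cross-validation, which their rank theorems do not cover. What is the rank of the estimator that is actually computed?

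Earlier work suggests overestimation but does not give its size. Cross-validation with a fixed training fraction is inconsistent for subset selection (Shao, 1993), and so is a Lasso tuned for prediction (Leng, Lin and Wahba, 2006). For the Lasso, the excess is at most a polylogarithmic factor (Chetverikov, Liao and Chernozhukov, 2021). For the nuclear norm, Bunea, She and Wegkamp (2011) found in simulations that the smallest error and the correct rank occur at different penalties.

In this paper, we answer the question for Gaussian covariates. Define

$$K_*=\left\{\frac{2(pq)^{1/4}(\sqrt p+\sqrt q)}{15\pi r}\right\}^{2/5}.$$

The most accurate estimator on the regularization path has rank asymptotic to $5rK_*$, which is about $1.86\,r^{3/5}p^{2/5}$ for square matrices. The overestimation is therefore polynomial in the dimension. Cross-validation with $K$ folds retains the fraction $(1-K_*/K)_+^{3/2}$ of this rank. The exponents come from the square-root edge of the Marchenko–Pastur law. The whole transition occurs where the estimation error is constant to first order, so the proofs need a second-order expansion of the error. We must also show that cross-validation resolves differences of that order.

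Section 2 treats the central estimator and Section 3 the distributed estimator. Section 4 discusses the limits of the results. Complete proofs are given in the Supplementary Material that follows it.

**Notations.** We write $s_1(A)\ge s_2(A)\ge\cdots$ for singular values, and $\|\cdot\|_{op}$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Limits are taken as $d=p+q\to\infty$, and $a\ll b$ means $a/b\to0$. The positive constants $c,C$ may change between appearances.

## 2. Cross-Validated Adaptive Huber Matrix Regression

### 2.1. Model setting

We observe $Y_i=\langle X_i,\Theta_0\rangle+e_i$ for $i=1,\dots,n$, where $X_i,\Theta_0\in\mathbb R^{p\times q}$. The Huber loss $\ell_\tau$ satisfies $\ell_\tau(0)=0$ and has derivative $\psi(t)=\operatorname{sign}(t)\min(|t|,\tau)$. For a set $S$ of observations, let

$$L_S(\Theta)=\frac1{|S|}\sum_{i\in S}\ell_\tau(Y_i-\langle X_i,\Theta\rangle),\qquad \widehat\Theta_{S,\lambda}\in\operatorname*{argmin}_\Theta\ L_S(\Theta)+\lambda\|\Theta\|_*. \tag{2.1}$$

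We omit $S$ when it is the full sample. The effective noise variance and the noise level are

$$\sigma^2=\mathbb E\psi(e)^2,\qquad \lambda_*=\frac{\sigma(\sqrt p+\sqrt q)}{\sqrt n}.$$

### 2.2. Algorithm

Fix a grid $\Lambda$ and a partition of the sample into $K\ge2$ equal folds $I_1,\dots,I_K$. Let $S_k$ be the complement of $I_k$.

1. Compute $\widehat\Theta_{S_k,\lambda}$ for every $k$ and every $\lambda\in\Lambda$.
2. Let $\widehat\lambda$ minimize $\mathrm{CV}(\lambda)=K^{-1}\sum_kL_{I_k}(\widehat\Theta_{S_k,\lambda})$.
3. Return the full-sample fit $\widehat\Theta^{cv}=\widehat\Theta_{\widehat\lambda}$.

### 2.3. Theoretical properties

We work under the following conditions.

**(B1)** $p\asymp q$, and $\Theta_0$ has rank $r$ with $1\le r\ll d$.

**(B2)** The entries of the $X_i$ are independent $N(0,1)$ variables. The $e_i$ are i.i.d. and independent of the covariates.

**(B3)** $cd\le n\sigma^2/\tau^2\le Cd\log d$.

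**(B4)** $rdK_*^2\ll n\le d^C$ and $s_r(\Theta_0)\gg K_*\lambda_*$.

**(B5)** $\Lambda$ is a geometric progression with ratio $1+\gamma$, where $1/\log d\le\gamma K_*\ll1$. Its smallest element lies in $[d^{-C}\lambda_*,\lambda_*/2]$ and its largest in $[2\lambda_*,C\lambda_*]$.

(B3) is an adaptive Huber calibration. For a fixed noise law with finite positive variance, the choice of $\tau$ in Wang et al. (2025) satisfies it. For any continuous noise law, it can be met by solving $n\sigma^2/\tau^2=d$, in the manner of Wang et al. (2021). The sample size requirement in (B4) is $n\gg r^{1/5}d^{9/5}$, which allows $n\ll pq$. The signal requirement then holds whenever $s_r(\Theta_0)\ge c\sigma/\sqrt r$. (B5) makes the grid fine enough to see the transition and allows it to reach far below the noise level.

We first describe the regularization path near $\lambda_*$.

**Theorem 1.** *Assume* (B1)–(B4), *and write $\lambda=\lambda_*\{1-u/(2K_*)\}$. There is a random variable $Q=\{1+o_P(1)\}\sigma^2rd/n$, not depending on $\lambda$, such that, uniformly for bounded $u$,*

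$$\|\widehat\Theta_\lambda-\Theta_0\|_F^2=Q+r\lambda_*^2+\frac{r\lambda_*^2}{2K_*}\left\{\frac47u_+^{7/2}-2u+o_P(1)\right\},$$

$$\operatorname{rank}(\widehat\Theta_\lambda)=5rK_*\{u_+^{3/2}+o_P(1)\}.$$

*Under* (B5), *the element of $\Lambda$ with the smallest estimation error has $u=1+o_P(1)$ and gives rank $\{1+o_P(1)\}5rK_*$.*

The term $-2u$ is the gain from shrinking the signal less. The term $4u_+^{7/2}/7$ is the cost of admitting noise directions. Our main result locates the cross-validated estimator on this path.

**Theorem 2.** *Assume* (B1)–(B5). *Suppose that $K\le\sqrt d$, or that $K\le n$ is arbitrary and $n\ge C_0d^2$ for a sufficiently large absolute constant $C_0$. Then*

$$\widehat\lambda=\lambda_*\sqrt{\frac K{K-1}}\left\{1-\frac{1+o_P(1)}{2K_*}\right\}, \tag{2.2}$$

$$\operatorname{rank}(\widehat\Theta^{cv})=5rK_*\left\{\Big(1-\frac{K_*}K\Big)_+^{3/2}+o_P(1)\right\}, \tag{2.3}$$

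$$\|\widehat\Theta^{cv}-\Theta_0\|_F^2=\{1+o_P(1)\}\frac{\sigma^2r}{n}\left\{p+q+\frac K{K-1}(\sqrt p+\sqrt q)^2\right\}. \tag{2.4}$$

*If $K\le(1-\eta)K_*$ for a fixed $\eta>0$, then with probability tending to one,*

$$|\operatorname{rank}(\widehat\Theta^{cv})-r|\le C_\eta\,\frac{r^2dK^2}{n}=o(r). \tag{2.5}$$

*In that case the rank equals $r$ with probability tending to one if $n\gg r^2dK^2$, which is automatic for bounded $r$.*

**Remark 1.** For every $K$, each training fit at $\widehat\lambda$ has rank asymptotic to $5rK_*$. The extra directions are removed only in the refit. Passing to the full sample lowers the noise level by a relative amount of about $1/(2K)$, while the selected penalty lies a relative distance $1/(2K_*)$ below the training noise level.

**Remark 2.** For $p=q$, five folds give a squared error that is asymptotically $7/6$ times the smallest on the grid. If $1\ll K\le(1-\eta)K_*$, this ratio tends to one and (2.5) still holds.

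Under (B3), the tails of the noise do not affect the rank law. They do affect it without truncation.

**Theorem 3.** *Let $\tau=\infty$, let $e\ne0$ be a fixed noise vector, and put $\sigma^2=\|e\|_2^2/n$. Assume standard Gaussian covariates,* (B1), (B4), (B5) *and $cK_*\le K\le\sqrt d$. Let $\pi_k=\sum_{i\in I_k}e_i^2/\|e\|_2^2$. Suppose that $\max_k\pi_k\le1-c$, and that $\pi_k=o(1/K)$ uniformly outside a set of $o(K)$ folds. Then*

$$\operatorname{rank}(\widehat\Theta^{cv})=5rK_*\left\{\Big(1-\frac{2K_*}K\Big)_+^{3/2}+o_P(1)\right\}.$$

If $\mathbb P(|e_i|>t)\sim t^{-\alpha}$ with $\alpha<2$, a sum of $j$ squared errors has exact order $j^{2/\alpha}$ in probability. A typical $\pi_k$ then has order $K^{-2/\alpha}$, and each half of the folds carries a share of order one. The conditions on the $\pi_k$ therefore hold with probability arbitrarily close to one.

### 2.4. Comparison with existing works

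The closest work on the error expansion is Donoho and Gavish (2014). For Gaussian matrix denoising, they decomposed the worst-case risk of singular value thresholding into a shrinkage term and a Wishart term. They also characterized the minimax threshold when the rank is proportional to the dimension. Our expansion has the same two terms, and a formal small-rank expansion of their threshold equation suggests the scale $1/K_*$. We prove the expansion for the realized error in regression, for every rank $1\le r\ll d$, and deduce the fitted rank.

It is known that a $K$-fold penalty is calibrated to the training sample size. The preprint *A sharp boundary for cross-validated lasso penalties* (arXiv:2612.48699) quantifies this for the Lasso when dimension and sample size are proportional. To our knowledge, the limiting rank and the critical number of folds in (2.3) are new. Table 1 summarizes the comparison. The cited upper bounds cover more general designs than ours.

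**Table 1.** Results on the size of the fitted model.

| | Penalty level | Conclusion |
|---|---|---|
| McRae (2024); Wang et al. (2025) | Above the noise level | Rank $O(r)$ |
| Chetverikov et al. (2021), Lasso | Cross-validated, fixed $K$ | Sparsity bound up to logarithmic factors |
| Theorem 1 | Smallest error | Rank $\sim5rK_*$ |
| Theorem 2 | Cross-validated, up to $K=n$ | Rank law (2.3), transition at $K_*$ |

## 3. Cross-Validation for the Distributed Estimator

Suppose that $N=mn$ observations are stored on $m$ machines. For a data set $S$, let $S^1$ be its part on the first machine, and let $\check\Theta_S$ be an initial estimator computed from $S$. Following Jordan, Lee and Yang (2019), Wang et al. (2025) replace $L_S$ in (2.1) by

$$\widetilde L_S(\Theta)=L_{S^1}(\Theta)-\langle\Theta,\nabla L_{S^1}(\check\Theta_S)-\nabla L_S(\check\Theta_S)\rangle.$$

We use this loss in Steps 1 and 3 of the algorithm, with each fold taking $n/K$ observations from every machine. The surrogate objective can be unbounded below, so we set $\mathrm{CV}(\lambda)=\infty$ if a training problem has no minimizer.

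**(B6)** With probability tending to one, $\|\check\Theta_S-\Theta_0\|_F\le a$ and $\|\check\Theta_S-\Theta_0\|_*\le C\sqrt r\,a$ for the full sample and all training samples, where $a\ll\sigma/(K_*\sqrt m)$.

**Theorem 4.** *Assume* (B1)–(B5) *with $N$ in place of $n$, also in the definition of $\lambda_*$. Assume* (B6), *$n\gg rdK_*^2$ and $K\le\sqrt d$. Then the distributed estimator satisfies* (2.2)–(2.4) *with $N$ in place of $n$. It satisfies* (2.5) *with the bound $C_\eta rK^2(rd/n+ma^2/\sigma^2)=o(r)$.*

For a fixed centered noise law with finite variance, Remark 1 of Wang et al. (2025) gives a local initial estimator with $a\asymp\sigma\sqrt{rd/n}$. Condition (B6) then reads $m\ll n/(rdK_*^2)$.

## 4. Discussions

The number of folds determines whether the cross-validated estimator inherits the low rank proved for theoretical penalties. The effect is a large-dimensional one. For square matrices, $K_*>5$ requires $p/r$ to exceed about 660, so our results make no prediction for the $24\times8$ application of Wang et al. (2025).

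The constants rely on isotropic Gaussian covariates, independent noise and well-separated signal singular values. We have also kept $\tau$ fixed during cross-validation. Correlated designs, joint selection of $(\lambda,\tau)$, and leave-one-out cross-validation with $n\ll pq$ remain open.

## Supplementary Material

### S1. Preliminary lemmas

Put

$$h=\frac1{2K_*},\qquad k_*=5rK_*=\frac{5r}{2h},\qquad\kappa=\sqrt{d/n},\qquad g(u)=1+u_+^{7/2}.$$

By (B1) and (B4), $h\asymp(r/d)^{2/5}\to0$, $h\ge cd^{-2/5}$, $\kappa\sqrt r=o(h)$, and eventually $n\ge d^{9/5}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(d^{-A})$ for every $A$. We freely intersect polynomially many such events.

Let $U,V$ contain the singular vectors of $\Theta_0$. Set $A_\perp=(I-UU^\top)A(I-VV^\top)$ and $A_T=A-A_\perp$. Then $\operatorname{rank}(A_T)\le2r$ and $\|A_T\|_F\le\sqrt{2r}\|A\|_{op}$. We write $\mathcal S_\lambda$ for soft thresholding of singular values, and we use Weyl's inequality $s_{i+j-1}(A+B)\le s_i(A)+s_j(B)$.

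Fix $S$ with $|S|\ge n/2$. Define $\mathcal X_SH=(\langle X_i,H\rangle)_{i\in S}$, and define $W_S$ and $E_S$ by

$$W_S=\frac1{|S|}\sum_{i\in S}\psi(e_i)X_i,\qquad-\nabla L_S(\Theta_0+\Delta)=W_S-\Delta+E_S(\Delta).$$

Bernstein's inequality and (B3) give, w.o.p.,

$$\sum_{i\in S}\psi(e_i)^2=|S|\sigma^2\{1+O(d^{-1/2}\log d)\},\qquad\#\{i:|e_i|>\tau/2\}\le Cd\log d. \tag{S.1}$$

**Lemma 1.** *W.o.p., for all $H$ and all $\Delta$ with $\|\Delta\|_F\le\varrho:=\sigma\min(1,\sqrt n/d)$,*

$$|\langle E_S(\Delta),H\rangle|\le C\{\kappa\|\Delta\|_F+\kappa^2\|\Delta\|_*\}\|H\|_*+C\kappa\|\Delta\|_*\|H\|_F.$$

*Proof.* We use the deviation inequality of Liaw et al. (2017). If $A$ is standard Gaussian with $s$ rows, $z$ is a standard Gaussian vector and $\mathcal T$ is bounded, then with probability at least $1-2e^{-t^2}$,

$$\sup_{x\in\mathcal T}\big|\|Ax\|_2-\sqrt s\|x\|_2\big|\le C\Big\{\mathbb E\sup_{x\in\mathcal T}|\langle z,x\rangle|+t\sup_{x\in\mathcal T}\|x\|_2\Big\}.$$

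Taking the nuclear unit ball and $t=\sqrt d$ gives

$$\big||S|^{-1/2}\|\mathcal X_SH\|_2-\|H\|_F\big|\le C\kappa\|H\|_*\quad\text{for all }H. \tag{S.2}$$

Next take $s=\lceil d\log^2d\rceil$, $t=\sqrt{2s\log n}$ and $\mathcal T=\{H:t\|H\|_F+\sqrt d\|H\|_*\le1\}$. Since $s\log n/n\le\kappa$, a union bound over subsets gives

$$\max_{|J|\le s}n^{-1/2}\|\mathcal X_JH\|_2\le C(\sqrt\kappa\|H\|_F+\kappa\|H\|_*)\quad\text{for all }H. \tag{S.3}$$

With $t_i=\langle X_i,\Delta\rangle$ and $w_i=\psi(e_i-t_i)-\psi(e_i)+t_i$,

$$\langle E_S(\Delta),H\rangle=\Big\{\langle\Delta,H\rangle-\frac{\langle\mathcal X_S\Delta,\mathcal X_SH\rangle}{|S|}\Big\}+\frac1{|S|}\sum_{i\in S}w_i\langle X_i,H\rangle.$$

The first term is bilinear, so scale $\Delta$ and $H$ to unit Frobenius norm. Put $\alpha=C\kappa\|H\|_*$ and $\beta=C\kappa\|\Delta\|_*$. If $\alpha+\beta\le1$, polarization of (S.2) bounds this term by $3(\alpha+\beta)$. Otherwise Cauchy–Schwarz bounds it by $1+(1+\alpha)(1+\beta)\le3(\alpha+\beta)+\alpha\beta$.

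In the second term, $|w_i|\le|t_i|$, and $w_i=0$ unless $|e_i|>\tau/2$ or $|t_i|>\tau/2$. By (S.2), $\sum_{i\in S}t_i^2\le C(n+d^2)\varrho^2\le Cn\sigma^2$. By (B3) and (S.1), at most $s$ indices are therefore exceptional. Cauchy–Schwarz and (S.3) finish the proof. ∎

The problem is equivariant under a common rescaling of $Y,\Theta_0,\tau$ and $\lambda$. When studying $S$, we choose units in which $\lambda_S:=\lambda_*\sqrt{n/|S|}$ equals one. Then $\sigma^2\asymp n/d$. Write $W=W_S$ and

$$F(t)=\sum_j\{s_j(W_\perp)-t\}_+^2.$$

Von Neumann's trace inequality gives, for every real $t$,

$$\langle W_\perp,A\rangle\le t\|A\|_*+\sqrt{F(t)}\,\|A\|_F. \tag{S.4}$$

**Lemma 2.** *W.o.p., $|\langle W,UV^\top\rangle|=o(hr)$, and for $M\in\{W,W_\perp\}$, uniformly in $j$,*

$$s_j(M)=1-h(j/k_*)^{2/3}+O\{(j/d)^{4/3}\}+o(h). \tag{S.5}$$

*Consequently $hr+F(1-hu)\asymp hr\,g(u)$ for $hu\le2$. Uniformly for $hu\le Ch^{1/3}$,*

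$$F(1-hu)=\tfrac47hr\,u_+^{7/2}+o\{hr\,g(u)\}. \tag{S.6}$$

*Proof.* Conditioning on the noise and using (S.1), we have $W=\{1+o(h)\}G/(\sqrt p+\sqrt q)$ with $G$ standard Gaussian. Hence $|\langle W,UV^\top\rangle|\le C\sqrt{r/d}\log d=o(hr)$ w.o.p.

Let $b_\pm=(\sqrt p\pm\sqrt q)^2$, and define $y_j$ by

$$j=\int_{y_j}^{b_+}\frac{\sqrt{(b_+-y)(y-b_-)}}{2\pi y}\,dy.$$

The rigidity theorem of Bloemendal et al. (2014, Theorem 2.10) implies that, for each fixed $\xi>0$, w.o.p. $|s_j(G)^2-y_j|\le d^{1/3+\xi}$ for all $j\le\min(p,q)/2$. Writing $y_j=b_+(1-x)^2$ and expanding the integral gives

$$j=\frac{4\sqrt2}{3\pi}(pq)^{1/4}(\sqrt p+\sqrt q)\,x^{3/2}\{1+O(x)\}=k_*(x/h)^{3/2}\{1+O(x)\}.$$

This proves (S.5) for $W$, the claim being trivial for $j\asymp d$. For $W_\perp$, use $s_{j+2r}(W)\le s_j(W_\perp)\le s_j(W)$ and $r=o(k_*)$.

By (S.5) and monotonicity, $1-s_j(W_\perp)$ lies between $c(j/d)^{2/3}-o(h)$ and $C(j/d)^{2/3}+o(h)$ for all $j$. Summation gives the order of $F$. When $hu\le Ch^{1/3}$, only indices $j=o(d)$ contribute. Then (S.6) follows by comparison with

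$$h^2k_*\int_0^\infty(u-y^{2/3})_+^2\,dy=\tfrac52hr\cdot\tfrac8{35}u_+^{7/2}.\qquad∎$$

### S2. The regularization path

The next result is deterministic.

**Proposition 1.** *Let $W$ satisfy the conclusions of Lemma 2, and let $hs_r(\Theta_0)\to\infty$. Let $\mathcal L$ be convex and differentiable, with $-\nabla\mathcal L(\Theta_0+\Delta)=W-\Delta+E(\Delta)$. Suppose that for each fixed $R$ there is $\epsilon=o(h)$ such that, whenever $\|\Delta\|_F\le R\sqrt r$,*

$$E(\Delta)=E_1+E_2,\quad\|E_1\|_{op}\le\epsilon+\epsilon^2\nu,\quad\|E_2\|_F\le\epsilon\nu\sqrt r,\quad\text{where }\nu=1+\|\Delta\|_*/r. \tag{S.7}$$

*The following hold uniformly over $\lambda=1-hu\in(0,C]$ and minimizers $\Theta=\Theta_0+\Delta$ of $\mathcal L+\lambda\|\cdot\|_*$.*

*(i) If $u\le C$, minimizers exist and satisfy $\|\Delta\|_F=O(\sqrt r)$.*

*(ii) If $\|\Delta\|_F\le R\sqrt r$, then $\|\Delta\|_*=O\{rg(u)\}$, $\|\Delta-W_T+\lambda UV^\top\|_F^2=O\{hr\,g(u)\}$, and*

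$$\|\Delta\|_F^2=\|W_T\|_F^2+r\lambda^2+\tfrac47hr\,u_+^{7/2}+o\{hr\,g(u)\}.$$

*(iii) If $u\le C$, then $\operatorname{rank}(\Theta)=k_*\{u_+^{3/2}+o(1)\}$. If $u\le-c$, then $|\operatorname{rank}(\Theta)-r|=O\{r\epsilon^2/(\lambda-1)^2\}$.*

Lemma 1 gives (S.7) for $\mathcal L=L_S$, with $\epsilon=C_R\kappa\sqrt r$. Indeed, $\sqrt r\ll\sigma h\ll\varrho$, and $\alpha\|H\|_*+\beta\|H\|_F$ is the support function of the sum of an operator norm ball and a Frobenius ball.

*Proof of (i).* Let $\mathcal B=\{\Delta:\|\Delta\|_F^2+h\|\Delta\|_*\le R^2r\}$. On this convex set, $\nu=O(1/h)$, so $\langle E(t\Delta),\Delta\rangle=o(r)$ for $0\le t\le1$. Also,

$$\|\Theta_0+\Delta\|_*\ge\|\Theta_0\|_*+\langle UV^\top,\Delta\rangle+\|\Delta_\perp\|_*. \tag{S.8}$$

Integrate the gradient and apply (S.4) at $t=\lambda-h$. The objective at $\Theta_0+\Delta$ exceeds its value at $\Theta_0$ by at least

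$$\tfrac12\|\Delta\|_F^2+h\|\Delta\|_*-\{\sqrt{F(\lambda-h)}+C\sqrt r\}\|\Delta\|_F-o(r), \tag{S.9}$$

where $C$ does not depend on $R$. Since $F(\lambda-h)=O(hr)$, this is positive on the boundary of $\mathcal B$ for a large fixed $R$. Convexity proves (i).

*Proof of (ii).* Put $E=E(\Delta)$ and $Z=W-\Delta+E$. Optimality means $Z\in\lambda\partial\|\Theta\|_*$. Thus $\|Z\|_{op}\le\lambda$, and $s_j(Z)=\lambda$ for $j\le\operatorname{rank}(\Theta)$.

*Step 1: a crude rank bound.* We always have $\nu\le C\sqrt{d/r}\le Ch^{-5/4}$. For $j=\lceil r/h^2\rceil$,

$$s_j(Z-W)\le\epsilon+\epsilon^2\nu+(R+\epsilon\nu)\sqrt{r/j}=O(h^{3/4}).$$

By (S.5), both $1-s_j(W)$ and $s_j(W)-s_{2j}(W)$ have order $h^{1/3}$. Weyl's inequality gives

$$s_j(W)\le\lambda+O(h^{3/4}),\qquad s_{3j}(Z)\le s_{2j}(W)+O(h^{3/4})<\lambda.$$

Hence $hu\le Ch^{1/3}$ and $\operatorname{rank}(\Delta)\le4j$. It follows that $\nu\le C/h$ and $\|E_1\|_{op}\le2\epsilon$.

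*Step 2: separating signal and noise directions.* Let $Z_0=\lambda UV^\top$, and define the nonnegative quantities

$$b_1=\lambda\|\Theta_0\|_*-\langle Z,\Theta_0\rangle,\qquad b_2=\lambda\|\Delta_\perp\|_*-\langle Z_\perp,\Delta_\perp\rangle.$$

From $\langle Z,\Theta\rangle=\lambda\|\Theta\|_*$ and (S.8), we get $b_1+b_2\le\langle Z_T-Z_0,\Delta_T\rangle$. With $U_l,V_l$ the columns of $U,V$,

$$\|Z_T-Z_0\|_F^2\le\sum_{l\le r}\big(\|ZV_l-\lambda U_l\|_2^2+\|Z^\top U_l-\lambda V_l\|_2^2\big)\le4\lambda\sum_{l\le r}(\lambda-U_l^\top ZV_l)\le\frac{4\lambda b_1}{s_r(\Theta_0)}.$$

Combining the two inequalities yields

$$\|Z_T-Z_0\|_F=o(h\sqrt r),\qquad b_2=o(hr). \tag{S.10}$$

Let $\Gamma=\mathcal S_\lambda(W_\perp+E_\perp)$ and $Z'=W_\perp+E_\perp-\Gamma\in\lambda\partial\|\Gamma\|_*$. Since $\Delta_\perp-\Gamma=Z'-Z_\perp$,

$$\|\Delta_\perp-\Gamma\|_F^2=\langle Z'-Z_\perp,\Delta_\perp\rangle-\langle Z'-Z_\perp,\Gamma\rangle\le b_2=o(hr). \tag{S.11}$$

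*Step 3: the nuclear norm.* By (S.4), (S.7) and (S.10),

$$\lambda\|\Delta_\perp\|_*=b_2+\langle W_\perp-\Delta_\perp+E,\Delta_\perp\rangle\le(\lambda-h)\|\Delta_\perp\|_*+\tfrac14F(\lambda-h)+C\epsilon\nu r+o(hr).$$

Since $\|\Delta_T\|_*\le Cr$ and $\epsilon=o(h)$, Lemma 2 gives $\nu\le Cg(u)$. Together with $\nu\le C/h$, this gives $\|E_2\|_F^2=o\{hr\,g(u)\}$.

*Step 4: the expansion.* We have $\Delta_T=W_T-Z_0+\Upsilon$ with $\Upsilon=E_T-(Z_T-Z_0)$, and $\|\Upsilon\|_F=o(h\nu\sqrt r)$. The two bounds on $\nu$ show that $\sqrt r\|\Upsilon\|_F+\|\Upsilon\|_F^2=o\{hr\,g(u)\}$. As $\langle W,Z_0\rangle=o(hr)$,

$$\|\Delta_T\|_F^2=\|W_T\|_F^2+r\lambda^2+o\{hr\,g(u)\}.$$

The norm $\|\Gamma\|_F$ is the Frobenius distance from $W_\perp+E_\perp$ to the operator norm ball of radius $\lambda$. Therefore

$$\sqrt{F(\lambda+2\epsilon)}-\|E_2\|_F\le\|\Gamma\|_F\le\sqrt{F(\lambda-2\epsilon)}+\|E_2\|_F.$$

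By (S.6) and (S.11), $\|\Delta_\perp\|_F^2=\frac47hr\,u_+^{7/2}+o\{hr\,g(u)\}$. All claims in (ii) follow.

*Proof of (iii).* Now $\nu=O(1)$, so $s_j(E)\le2\epsilon+C\epsilon\sqrt{r/j}$. We have $\Theta=\mathcal S_\lambda(M)$ with $M=\Theta_0+W+E$, so the rank is the number of singular values of $M$ above $\lambda$. Since $s_{2r+1}(M-W)=O(\epsilon)$, Weyl's inequality and (S.5) give the first claim.

If $u\le-c$, then $s_{r+j}(M)\le1+o(h)+C\epsilon\sqrt{r/j}\le\lambda$ once $j\ge C'r\epsilon^2/(\lambda-1)^2$. For $l=\lceil r\epsilon^2\rceil$, we also have $s_{r-l+1}(M)\ge s_r(\Theta_0)-O(1)>\lambda$. This proves the second claim. ∎

**Corollary 1.** *In Proposition 1, let $\lambda_0=1-h\{1+o(1)\}$, and let $|u-1|\ge\eta$ for a fixed $\eta>0$. With $D=\Delta_\lambda-\Delta_{\lambda_0}$, eventually*

$$\|\Delta_\lambda\|_F^2-\|\Delta_{\lambda_0}\|_F^2\ge c_\eta\{hr(1+|u|)+\|D\|_F^2\}. \tag{S.12}$$

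*If $\|\Delta_\lambda\|_F\le R\sqrt r$, the left side is also at least $c_\eta hr\{g(u)+|u|\}$.*

*Proof.* Parts (i) and (ii) give $\|\Delta_{\lambda_0}\|_F^2\le4r$. If $\|\Delta_\lambda\|_F\ge4\sqrt r$, then (S.12) follows from $h|u|\le C$.

If $\|\Delta_\lambda\|_F\le R\sqrt r$, put $\phi(u)=\frac47u_+^{7/2}-2u$. By (ii), the left side of (S.12) equals

$$hr\big[\phi(u)-\phi(1)+hu^2+o\{g(u)\}\big].$$

The convex function $\phi$ has its unique minimum at one, and $\phi(u)-\phi(1)\ge c_\eta\{g(u)+|u|\}$. Finally, (ii) gives $\|D\|_F^2\le Cr(\lambda-\lambda_0)^2+Chr\,g(u)\le Chr\{g(u)+|u|\}$. ∎

**Proof of Theorem 1.** Apply Proposition 1 and Corollary 1 to the full sample, with $Q=\|W_T\|_F^2$. In the original units, $Q$ is $\{1+o_P(1)\}\sigma^2/n$ times a $\chi^2_{r(d-r)}$ variable. ∎

### S3. Proof of Theorem 2

Choose units in which the training noise level $\lambda_*\sqrt{K/(K-1)}$ equals one, and write $\lambda=1-hu$. By (B5), the grid contains a point $\lambda_0=1-h\{1+o(1)\}$. Fix $\eta>0$. To prove (2.2), we show that, with probability tending to one, $\mathrm{CV}(\lambda)>\mathrm{CV}(\lambda_0)$ at all grid points with $|u-1|\ge\eta$.

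**Case 1: $K\le\sqrt d$.** Fix $k$ and $\lambda$. Let $\Delta_0$ and $\Delta_0+D$ be the errors of the training fits at $\lambda_0$ and $\lambda$. Condition on the training data and all the noise variables. For $i\in I_k$, the pairs $t_i=\langle X_i,\Delta_0\rangle$, $z_i=\langle X_i,D\rangle$ are then i.i.d. Gaussian.

Suppose first that $\|D\|_F\le\sqrt d$. W.o.p., $|t_i|\le C\sqrt r\log d$ and $|z_i|\le\|D\|_F\log d$. Both bounds are $o(\tau)$, because $\tau\ge cn/(d\sqrt{\log d})$. Hence

$$\ell_\tau(e_i-t_i-z_i)-\ell_\tau(e_i-t_i)=-\psi(e_i)z_i+t_iz_i+z_i^2/2$$

unless $|e_i|>\tau/2$. At those $O(d\log d)$ indices, the discrepancy is at most $|t_iz_i|+z_i^2/2$.

Bernstein's inequality gives $\sum_{i\in I_k}\psi(e_i)^2\le2n\sigma^2/K$ w.o.p. Gaussian and subexponential tail bounds now show that, w.o.p., the difference of the two validation losses on $I_k$ is

$$\tfrac12\{\|\Delta_0+D\|_F^2-\|\Delta_0\|_F^2\}+O\Big\{\sqrt{K/d}\,(\log d)\|D\|_F+\theta\big(\sqrt r\|D\|_F+\|D\|_F^2\big)\Big\}, \tag{S.13}$$

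where $\theta=\sqrt{K/n}\log d+Kd\log^3d/n$. Since $\sqrt h\ge cd^{-1/5}$, both $\theta$ and $\sqrt{K/d}\log d$ are $o(\sqrt h)$. The remainder is thus $o(hr+\|D\|_F^2)$, and (S.12) makes (S.13) positive.

If $\|D\|_F>\sqrt d$, apply (S.13) to $\sqrt dD/\|D\|_F$. The result is $\{1/2+o(1)\}d>0$, and convexity gives positivity at $D$. A union bound over $k$ and $\lambda$ completes this case.

**Case 2: $K>\sqrt d$ and $n\ge C_0d^2$.** Here we need cancellation between folds. We bound their covariances by a stability quantity, as in Kale, Kumar and Vassilvitskii (2011), and then bound that quantity by the nuclear norm of the error.

Define

$$f_k(\Delta)=\frac1n\sum_{i\in I_k}\{\ell_\tau(e_i-\langle X_i,\Delta\rangle)-\ell_\tau(e_i)\},\qquad\mathcal R=K\,\mathbb Ef_k,\qquad\bar f_k=f_k-\mathcal R/K.$$

The quantity $\ell_\tau(e-t)-\ell_\tau(e)+\psi(e)t$ lies in $[0,t^2/2]$, and it equals $t^2/2$ if $|e|,|t|\le\tau/2$. Also $|\psi(e-t)|\le|\psi(e)|+|t|$. For fixed $\Delta,\Delta'$ in the Frobenius ball of radius $\sigma$, it follows that

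$$\mathcal R(\Delta)=\tfrac12\|\Delta\|_F^2\{1-O(\sigma^2/\tau^2)\},\qquad\mathbb E\{\bar f_k(\Delta)-\bar f_k(\Delta')\}^2\le\frac{C\|\Delta-\Delta'\|_F^2}{dK}. \tag{S.14}$$

Here $\sigma^2/\tau^2=o(h)$ by (B3).

For a set $J$ of one or two folds, let $\Delta_J$ be the least-norm minimizer over this ball of

$$\Phi_J(\Delta)=\sum_{l\notin J}f_l(\Delta)+\frac{K-1}K\lambda\|\Theta_0+\Delta\|_*.$$

As in Lemma 1, at every point of the ball at most $s$ residuals lie outside $[-\tau,\tau]$. Since $\kappa\|H\|_*\le C_0^{-1/2}\|H\|_F$, (S.2) and (S.3) show that the smooth part of $\Phi_J$ is w.o.p. $1/4$-strongly convex on the ball. Comparing $\Phi_k(\Delta_k)$ with $\Phi_k(0)$, as in (S.9), gives

$$\|\Delta_k\|_F^2+h\|\Delta_k\|_*\le Cr+C_1F(\lambda-h), \tag{S.15}$$

with $C_1$ absolute. Since $F(\lambda-h)\le4d$ and $\sigma^2\ge C_0d/4$, the constraint is inactive for large $C_0$. Thus $\Delta_k$ is w.o.p. the error of the $k$th training fit.

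We claim that, w.o.p.,

$$\|\Delta_k\|_F^2+\|\Delta_k\|_*\le Crg(u), \tag{S.16}$$

and that for $|u-1|\ge\eta$,

$$\mathcal R(\Delta_{k,\lambda})-\mathcal R(\Delta_{k,\lambda_0})\ge c_\eta hr\{g(u)+|u|\}. \tag{S.17}$$

Let $M$ be a large constant. If $hg(u)\le M$, then (S.15) gives $\|\Delta_k\|_F=O(\sqrt r)$. Both claims then follow from Proposition 1(ii), Corollary 1 and (S.14).

If $hg(u)>M$, then (S.16) follows from (S.15). The gradient of $L_{S_k}$ is $C$-Lipschitz by (S.2), and it has operator norm at most $\lambda$ at the fit. Hence $C\|\Delta_k\|_F^2\ge F(\lambda)\ge chr\,g(u)$, which gives (S.17) for large $M$.

We next bound the stability. Optimality of $\Delta_{12}$ gives

$$0\le\Phi_1(\Delta_{12})-\Phi_1(\Delta_1)\le f_2(\Delta_{12})-f_2(\Delta_1),$$

and the middle expression is w.o.p. at least $\|\Delta_1-\Delta_{12}\|_F^2/8$. By independence, $K\,\mathbb Ef_2(\Delta_{12})\le\mathbb E\|\Delta_{12}\|_F^2/2$. By exchangeability and convexity,

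$$K\,\mathbb Ef_2(\Delta_1)=\frac K{K-1}\mathbb E\sum_{l\ne1}f_l(\Delta_1)\ge-\mathbb E\langle W_{S_1},\Delta_1\rangle\ge-Crg(u).$$

The exceptional events contribute $o(1)$ to these expectations, since $K$, $\sigma$ and $\mathbb E\|W_{S_1}\|_F^2$ are polynomially bounded. Using $\|\Delta_{12}\|_F^2\le2\|\Delta_1\|_F^2+2\|\Delta_1-\Delta_{12}\|_F^2$ and $K\to\infty$, we obtain

$$K\,\mathbb E\|\Delta_1-\Delta_{12}\|_F^2\le Crg(u). \tag{S.18}$$

Let $\Xi_\lambda=\sum_k\bar f_k(\Delta_k)$. Conditioning on all folds but one shows that

$$\mathbb E\,\bar f_1(\Delta_1)\bar f_2(\Delta_2)=\mathbb E\{\bar f_1(\Delta_1)-\bar f_1(\Delta_{12})\}\{\bar f_2(\Delta_2)-\bar f_2(\Delta_{12})\}.$$

Cauchy–Schwarz, (S.14), (S.16) and (S.18) therefore give $\mathbb E\Xi_\lambda^2\le Crg(u)/d$. For any fixed $\zeta>0$,

$$\mathbb P\big[|\Xi_\lambda|>\zeta hr\{g(u)+|u|\}\big]\le\frac{C}{\zeta^2h^2rd\,(1+u^2)}\le\frac{Cd^{-1/5}}{\zeta^2(1+u^2)}.$$

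Grid points with $\lambda\ge1/2$ are at least $1/\log d$ apart in $u$. There are $O(h^{-1}\log^2d)$ other points, and each has $u\ge1/(2h)$. The probabilities thus sum to $O(d^{-1/5}\log^2d)$.

Up to a term free of $\lambda$, we have $\mathrm{CV}(\lambda)=K^{-1}\sum_k\mathcal R(\Delta_k)+\Xi_\lambda$. Taking $\zeta$ small and using (S.17) completes the proof of (2.2).

**The refit.** Proposition 1 holds simultaneously in $\lambda$, so it applies to the full sample at $\widehat\lambda$. Write $\widehat\lambda=\lambda_*(1-h\widehat u)$.

If $K\ge K_*/2$, then (2.2) gives $\widehat u=1-K_*/K+o_P(1)$. If $K\le(1-\eta)K_*$, then $\sqrt{K/(K-1)}\ge1+1/(2K)$ gives $\widehat\lambda/\lambda_*-1\ge\eta/(4K)$ with probability tending to one. Part (iii), with $\epsilon^2\asymp rd/n$, proves (2.3) and (2.5). Parts (i) and (ii) prove (2.4). ∎

### S4. Proof of Theorem 3

For least squares, Lemma 1 holds without a radius restriction, because every $w_i$ is zero. Choose units with $\lambda_*K/(K-1)=1$, write $\lambda=1-hu$, and take $\lambda_0=1-h\{1+o(1)\}$ in the grid. The $k$th training sample has noise level $\omega_k=\sqrt{1-\pi_k}\in[\sqrt c,1]$. Proposition 1 applies to it with coordinate $u_k=(1-\lambda/\omega_k)/h\le u$.

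Let $|u-1|\ge\eta$. Outside $o(K)$ folds, $u_k=u+o(1)$, so (S.12) holds. On the remaining folds, we claim that

$$\|\Delta_{k,\lambda}\|_F^2-\|\Delta_{k,\lambda_0}\|_F^2\ge c\|D_k\|_F^2-Chr(1+|u|).$$

This is immediate if $\|\Delta_{k,\lambda}\|_F\ge2\|\Delta_{k,\lambda_0}\|_F$. Otherwise both norms are $O(\sqrt r)$ by part (i). Part (ii) then bounds the left side below by $r(\lambda^2-\lambda_0^2)+chr\,g(u_k)-Chr$. It also gives $\|D_k\|_F^2\le Cr(\lambda-\lambda_0)^2+Chr\,g(u_k)$, and the claim follows. Thus (S.12) holds after averaging over all folds.

Expansion (S.13) is now valid for every size of $D_k$, with its first remainder replaced by $K\sqrt{\pi_k/d}\,(\log d)\|D_k\|_F$. Since $\sum_k\pi_k=1$, the average of this term is at most

$$\sqrt{K/d}\,(\log d)\Big(K^{-1}\sum_k\|D_k\|_F^2\Big)^{1/2}.$$

It is therefore negligible, as in Case 1. In the original units,

$$\frac{\widehat\lambda}{\lambda_*}=\frac K{K-1}\{1-h+o_P(h)\}=1-h\Big\{1-\frac{2K_*}K+o_P(1)\Big\}.$$

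Proposition 1(iii), applied to the full sample, finishes the proof. ∎

### S5. Proof of Theorem 4

With $\check\Delta=\check\Theta_S-\Theta_0$,

$$-\nabla\widetilde L_S(\Theta_0+\Delta)=W_S-\Delta+\{E_{S^1}(\Delta)-E_{S^1}(\check\Delta)+E_S(\check\Delta)\}.$$

Lemma 1 applies to $S^1$ with the local value $\kappa=\sqrt{d/n}$. Its proof uses only $n\sigma^2/\tau^2\le Cd\log d$ and the count in (S.1), and both are inherited from the pooled sample. Since $a\ll\sigma h\ll\varrho$, the initial error lies within the permitted radius. By (B6), the last two terms have inner product with $H$ at most $C\kappa a(\|H\|_*+\sqrt r\|H\|_F)$.

In units where the pooled noise level of $S$ is one, $\kappa\asymp\sqrt m/\sigma$. Thus (S.7) holds with

$$\epsilon=C_R\{\sqrt{rd/n}+a\sqrt m/\sigma\}=o(h).$$

Proposition 1 and Corollary 1 therefore apply to all $K+1$ surrogate problems. Case 1 of Section S3 uses only these conclusions and the independence of each training fit from its validation fold. That argument and the refit step give the result. ∎
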